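# SHARP STEP-SIZE CONDITIONS FOR THE SYMMETRIC PRIMAL-DUAL METHOD IN COMPOSITE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric primal-dual algorithm (SPDA) minimizes $f(x)+h(x)+g(Ax)$ using an extrapolation parameter $\theta\in(-1,1)$ and step sizes $\tau,\sigma$. Zhou and Ma proved its convergence for $\tau L_h<2(1-\theta)$ and $\tau\sigma\|A\|^2<1$. For every pair $(\theta,\tau)$ in their range, we replace the bound $1$ by a strictly larger explicit threshold, and we show that the new condition is necessary as well as sufficient. For $\theta>0$ this characterization extends to larger primal steps, and for $0\le\theta\le1/2$ it gives the entire convergence region. For each $\theta\le1/2$, the exact range of primal steps that converge with a suitable dual step is $\tau L_h<2/(1+\theta)$, which is unbounded as $\theta\to-1$. An $\mathcal O(1/t)$ ergodic rate holds under each of our sufficient conditions.

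**Key words.** Composite optimization, Primal-dual algorithm, Sharp step size, Zames–Falb multiplier.

**MSC codes.** 90C25, 65K10, 93D09

## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)+h(x)+g(Ax),\tag{1.1}$$
where $A:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, $f$ and $g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient, $L_h>0$. We assume that
$$\Phi(x,y)=f(x)+h(x)+\langle y,Ax\rangle-g^*(y)\tag{1.2}$$
has a saddle point. The SPDA of Zhou and Ma [13] is the iteration
$$\begin{cases}\tilde x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ \bar x^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k),\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k+\sigma A\bar x^{k+1}],\\ x^{k+1}=\bar x^{k+1}-\tau A^T(y^{k+1}-y^k),\end{cases}\tag{1.3}$$
with $\theta\in(-1,1)$. Their main theorem gives convergence when
$$\tau L_h<2(1-\theta),\qquad \tau\sigma\|A\|^2<1.\tag{1.4}$$

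Several special cases have been studied separately. For $h=0$, the scheme is a linearized generalized ADMM for the dual problem, whose optimal constant $(3+\theta)/4$ is due to Jiang, Wu and Cai [5]. For $A=I$ and $\tau\sigma=1$, it is the relaxed Davis–Yin method [4], and the first inequality in (1.4) is the condition of [1]. For $\theta=0$, it is the AFBA method [6]. In that case the analyses of Li and Yan [8] and of Dai and Yan [3] raise the bound on $\tau\sigma\|A\|^2$ to $(8-2\tau L_h)/(6-\tau L_h)$, and an example in [3] shows that $4/3$ is not valid for all $\tau L_h<2$. These results leave open how the three parameters of (1.3) constrain one another.

To state our answer, we call a triple $(\theta,\tau L_h,s)$, with $s>0$, *convergent* if (1.3) converges to a saddle point from every starting point, for every problem as above with $\tau\sigma\|A\|^2\le s$. Put
$$b=\frac{1-\theta}2,\qquad e=\frac{1+\theta}2,\qquad \ell=\frac{\tau L_h}4 .$$
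When $4e\ell<1$, let $\lambda_*$ be the point of the interval $\{\lambda:\lambda(1-\lambda)\ge e\ell\}$ closest to $b^2$, and define $s_*$ by
$$\frac1{s_*}=\frac{3+\theta}4+\frac{(\lambda_*-b^2)^2}{2b(1+b^2-2\lambda_*)}.\tag{1.5}$$
Our main result (Theorems 3.8 and 4.2) is that **the triple is convergent if and only if $s<s_*$**, provided that
$$\tau L_h<\bar L(\theta):=\begin{cases}2(1-\theta),&-1<\theta<0,\\ 2/(1+\theta),&0\le\theta\le\frac12,\\ 6(1-\theta)/(2-\theta)^2,&\frac12<\theta<1.\end{cases}\tag{1.6}$$
This range contains every pair $(\theta,\tau)$ allowed by (1.4), and $s_*>1$ for all those pairs. Since $\tau L_h<2/(1+\theta)$ is always necessary, the convergence region is completely determined for $0\le\theta\le1/2$.

For example, at $\theta=1/2$ the threshold is $8/7$ for $\tau L_h\le5/16$, equals $1$ at $\tau L_h=1$, and tends to $1/7$ as $\tau L_h\uparrow4/3$. At $\theta=-1/2$ it is $8/5$ for all $\tau L_h<3$.

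For $\theta\le0$ we also prove convergence when
$$\tau L_h<\frac2{1+\theta},\qquad \frac1s>\frac{3+\theta}4+\max\Big\{\frac{\hat\ell-2b^2}{2e},\ \frac{\hat\ell(1-2b^2)^2}{2b(1+b)}\Big\},\qquad \hat\ell:=\frac{\ell}{1-4e\ell}.\tag{1.7}$$
This removes the restriction $\tau<4/L_h$ implied by (1.4). For fixed $\tau L_h>8$, condition (1.7) is asymptotically sharp as $\theta\to-1$. We do not determine the exact threshold for $\bar L(\theta)\le\tau L_h<2/(1+\theta)$.

The proofs use O'Shea–Zames–Falb multipliers [10, 11, 12] and a continuation argument in the spirit of Megretski and Rantzer [9]. Lessard, Recht and Packard [7] applied such multipliers to optimization algorithms. Our contribution is an explicit construction of multipliers that attain the threshold (1.5).

Section 2 collects the tools. Section 3 proves convergence and the rates. Section 4 gives the counterexamples, and Section 5 concludes.

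## 2. Preliminaries

Complex inner products are linear in the first argument. A real quadratic form is identified with its Hermitian extension. For $z\ne-1$ on the unit circle, put
$$\mu=\frac{z-1}{2e},\qquad \zeta=\frac{z-1}{e(z+1)}\in i\mathbb R,\qquad Y=-\zeta^2\ge0,\qquad D=1+e^2Y .$$
Since $b+e=1$,
$$\mu=\frac{\zeta}{1-e\zeta},\qquad 1+\mu=\frac{1+b\zeta}{1-e\zeta},\qquad |\mu|^2=\frac YD .\tag{2.1}$$

A *multiplier* is an absolutely convergent series $\sum_{i\in\mathbb Z}n_iz^i$ with real coefficients such that $n_i\le0$ for $i\ne0$ and $\sum_in_i\ge0$. The first lemma is classical [11, 12].

**Lemma 2.1.** *Let $\varphi$ be proper and convex with $0\in\partial\varphi(0)$. Let $(x^k)_{k\in\mathbb Z}$ and $(p^k)_{k\in\mathbb Z}$ be square summable, with $p^k\in\partial\varphi(x^k)$. Then $\sum_{k,i}n_i\langle p^k,x^{k\pm i}\rangle\ge0$ for every multiplier and either sign.*

*Proof.* Assume $\varphi(0)=0$. Then $0\le\varphi(x^k)\le\langle p^k,x^k\rangle$, so $\varphi(x^k)$ is summable. Summing $\langle p^k,x^k-x^{k\pm i}\rangle\ge\varphi(x^k)-\varphi(x^{k\pm i})$ gives $\sum_k\langle p^k,x^{k\pm i}\rangle\le\sum_k\langle p^k,x^k\rangle$. The signs of the $n_i$ now give the claim. ∎

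Consider three functions $N_j=(1+c_jY+a_j\zeta)/D$, $j=1,2,3$, with $c_j>0$ and $a_j\in\mathbb R$. Write $\gamma_j=c_j/e^2$ and $\rho_j=|a_j|/e$. We call them *admissible* if there is one number $\varsigma\ge1$ such that, for all $j$,
$$\gamma_j+\varsigma\rho_j\le\varsigma^2,\tag{2.2}$$
$$(\gamma_j-\rho_j)\varsigma(\varsigma+3)+4\gamma_j>\varsigma(\varsigma-1).\tag{2.3}$$
If $\gamma_j\ge1+\rho_j$ for all $j$, any large $\varsigma$ works.

**Lemma 2.2.** *If $N_1,N_2,N_3$ are admissible, there is a continuous function $W>0$ on the unit circle such that each $WN_j$ is a multiplier with geometrically decaying coefficients.*

*Proof.* Drop the index $j$ and let $\rho=a/e$. Then $N=n_{-1}z^{-1}+n_0+n_1z$, with $n_0=(1+\gamma)/2$ and $n_{\pm1}=(1-\gamma\pm\rho)/4$. Put $r=(\varsigma-1)/(\varsigma+1)$ and $W_0=|1-z|^2\sum_ir^{|i|}z^i\ge0$, with $0^0=1$. The coefficient of $z$ in $W_0N$ is
$$-(1-r)\big[(1-r)(n_0+rn_{-1})-2n_1\big]=-(1-r)\frac{(\gamma-\rho)\varsigma(\varsigma+3)+4\gamma-\varsigma(\varsigma-1)}{2(\varsigma+1)^2}<0 .$$
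For $i\ge2$, the coefficient of $z^i$ is
$$-(1-r)^2r^{i-2}(n_1+rn_0+r^2n_{-1})=-(1-r)^2r^{i-2}\,\frac{\varsigma^2-\gamma+\rho\varsigma}{(\varsigma+1)^2}\le0 .$$
For negative powers, replace $\rho$ by $-\rho$. Since $W_0(1)=0$ and $N(1)=1$, it suffices to add a small positive constant to $W_0$. ∎

**Lemma 2.3.** *Let $S$ be a real quadratic form, let $T_0,T_1$ be real linear forms, and let $c>0$. If $S\succeq T_0^2$ and $cS\succeq T_1^2$, then $|T_0+\zeta T_1|^2\le(1+cY)S$ on complex vectors.*

*Proof.* By approximation we may assume $S\succ0$. Let $t_0,t_1$ be the coefficient vectors of $T_0,T_1$. Since $\zeta$ is imaginary,
$$(t_0+\zeta t_1)^*S^{-1}(t_0+\zeta t_1)=t_0^TS^{-1}t_0+Y\,t_1^TS^{-1}t_1\le1+cY.$$
Now apply the Cauchy–Schwarz inequality. ∎

## 3. Global convergence

We first express the required estimate as an inequality between two Hermitian forms on $\mathbb C^2$. We then verify this inequality and derive convergence from it.

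### 3.1. A multiplier framework

Rescaling $x$ by $\tau^{-1/2}$ and $y$ by $\sigma^{-1/2}$, we may assume that $\tau=\sigma=1$, $L_h=4\ell$ and $\|A\|^2\le s$. Translating a saddle point to the origin and absorbing linear terms into $f,h,g^*$ preserves the form of (1.3) and gives
$$0\in\partial f(0),\qquad \nabla h(0)=0,\qquad 0\in\partial g^*(0).\tag{3.1}$$
Let $G=I-AA^T$, which may be indefinite, and $\|y\|_G^2=\langle y,Gy\rangle$. Define
$$U^k=(x^k,y^k),\quad u^k=A^Ty^k,\quad w^k=x^k+u^k,\quad d^k=\tilde x^{k+1}-x^k,\quad v^k=\nabla h(x^k).$$
The scheme (1.3) is equivalent to
$$\begin{aligned}w^{k+1}-w^k&=2e\,d^k&&(k\ge0),\\ p^k:=-(d^k+u^k+v^k)&\in\partial f(x^k+d^k)&&(k\ge0),\\ q^k:=Ax^k-G(y^k-y^{k-1})&\in\partial g^*(y^k)&&(k\ge1).\end{aligned}\tag{3.2}$$
Set $V_k=\|w^k\|^2/(4e)+\frac12\|y^{k-1}\|_G^2$. Expanding the squares gives, for $k\ge1$,
$$\langle p^k,x^k+d^k\rangle+\langle v^k,x^k\rangle+\langle q^k,y^k\rangle=V_k-V_{k+1}-b\|d^k\|^2-\langle v^k,d^k\rangle-\tfrac12\|y^k-y^{k-1}\|_G^2 .\tag{3.3}$$
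The three terms on the left are nonnegative by (3.1). Outside (1.4), the remainders on the right need not have a favorable sign, and we use multipliers to control them.

Given $a\ge0$, $\delta\in\mathbb R$ and $c_1,c_2,c_3>0$, define $N_j$ as in Section 2 with
$$a_1=a_3=-a,\qquad a_2=1-a+\delta .$$
Put $P=1+c_2Y$ and $r_0=c_2-c_1+e(1+\delta)-a$. For $\kappa\in\mathbb R$, define
$$T=\big(\delta-r_0\zeta-(ec_2+bc_1)Y\big)x-(1+c_1Y-a\zeta)u,$$
$$\begin{aligned}R={}&(b-a+bc_1Y)|x|^2+\big(b+a+bc_1Y+\kappa(e+a+ec_3Y)\big)|u|^2\\ &+\mathrm{Re}\Big\{\big[2b+c_1-c_3+((1+b^2)c_1-e^2c_3)Y-2ea\zeta\big]\langle u,x\rangle\Big\}.\end{aligned}$$
We say that a pair $(\ell,\kappa)$ with $\kappa\ge-be$ is *certified* if, for some admissible choice of the $N_j$,
$$\ell|T|^2\le PR\qquad\text{for all }\zeta\in i\mathbb R\text{ and }x,u\in\mathbb C.\tag{3.4}$$
Summing over coordinates extends (3.4) to vectors.

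**Lemma 3.1.** *Suppose that*
$$\text{some certified pair }(\ell',\kappa)\text{ satisfies }\ \ell<\ell'\ \text{ and }\ \frac1s>1+\frac{\kappa}{2e}.\tag{3.5}$$
*For complex vectors $x,y,v$, put $u=A^Ty$, $d=\mu(x+u)$, $p=-(d+u+v)$ and $q=Ax-(1-\bar z)Gy$. There is $c>0$, depending only on the parameters, such that*
$$\Psi:=\mathrm{Re}\Big[\langle p,N_1(x+d)\rangle+\Big\langle v,N_2\Big(x-\frac v{4\ell}\Big)\Big\rangle+\langle y,N_3q\rangle\Big]\le-c\big(\|v\|^2+|1-z|^2\|y\|^2\big).$$

*Proof.* Let $\Gamma=-\mathrm{Re}(\bar\mu N_3)=Y(e+a+ec_3Y)/D^2$. This is at least a positive multiple of $|1-z|^2$, and
$$\mathrm{Re}\langle y,N_3q\rangle=\mathrm{Re}\langle u,N_3x\rangle-2e\Gamma(\|y\|^2-\|u\|^2).$$
By (2.1),
$$x+d=\frac{(1+b\zeta)x+\zeta u}{1-e\zeta},\qquad d+u=\frac{\zeta x+(1+b\zeta)u}{1-e\zeta}.$$
Substitution gives
$$\mathrm{Re}\langle d+u,N_1(x+d)\rangle-\mathrm{Re}\langle u,N_3x\rangle+\kappa\Gamma\|u\|^2=\frac{Y}{D^2}R,\qquad N_2x-N_1(x+d)=\frac{\zeta T}{D(1-e\zeta)}.$$
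Since $\mathrm{Re}\,N_2=P/D$, Young's inequality yields
$$\mathrm{Re}\langle v,N_2x-N_1(x+d)\rangle-\frac{P}{4\ell'D}\|v\|^2\le\frac Y{D^2}\,\frac{\ell'\|T\|^2}{P}\le\frac Y{D^2}R .$$
Using $\|u\|^2\le s\|y\|^2$ and $2e+\kappa>0$, we obtain
$$\Psi\le-\frac P{4D}\Big(\frac1\ell-\frac1{\ell'}\Big)\|v\|^2-\Gamma\big(2e-(2e+\kappa)s\big)\|y\|^2 .$$
The claim follows from (3.5), since $P/D$ is bounded away from zero. ∎

### 3.2. Construction of certified pairs

For $0<\lambda<(1+b^2)/2$, put
$$\varepsilon=b-\lambda,\quad \xi=e-\lambda,\quad B=1+b^2-2\lambda=e^2+2\varepsilon,\quad \beta=\frac B{e^2},\quad \ell_\lambda=\frac{\lambda(1-\lambda)}e,\quad \kappa_\lambda=\frac{e(\lambda^2-b^2)}{bB},$$
$$Q=\frac{e\lambda}{b(1-\lambda)},\qquad m=1-Q=\frac{\varepsilon}{b(1-\lambda)},\qquad E=e+bQ=1-bm=\frac e{1-\lambda}.$$
We use the identities
$$\ell_\lambda E=\lambda,\qquad \lambda E=bQ,\qquad \ell_\lambda Q=\frac{\lambda^2}b,\qquad b-\ell_\lambda=\frac{\varepsilon\xi}e,\qquad \kappa_\lambda+be=\frac{e(\lambda-b^2)^2}{bB}.$$
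In particular, $\kappa_\lambda\ge-be$, and (1.5) reads $1/s_*=1+\kappa_{\lambda_*}/(2e)$. If $\ell<b$, then $\lambda_*<b$, so $s_*>1$ as claimed in Section 1. For $\lambda\ge b^2$ we have
$$Q\ge\frac b{1+b},\qquad m\le\frac1{1+b},\qquad \beta\le\frac{1+b}e.\tag{3.6}$$

In Lemmas 3.2–3.4 we take
$$\kappa=\kappa_\lambda,\qquad c_1=e^2\gamma,\qquad c_2=c_1/Q,\qquad c_3=\beta c_1,\tag{3.7}$$
so that only $a,\gamma,\delta$ remain to be chosen. The next lemma removes the frequency variable.

**Lemma 3.2.** *Let $\ell\le\ell_\lambda$ and $\psi=\ell(aE+r_0Q)-ea$. If $\ell<\ell_\lambda$, put $\chi=\psi^2/(bc_1(1-\ell/\ell_\lambda))$. If $\ell=\ell_\lambda$, assume $\psi=0$ and put $\chi=0$. Let $T_0=(\delta+E)x-mu$ and $T_1=-r_0x+au$. Then (3.4) holds whenever the real forms*
$$\begin{aligned}M_0&=(b-a)x^2+2(b-\gamma\varepsilon)xu+\big(b+a+\kappa(e+a)-\chi\big)u^2-\ell(\delta x-u)^2,\\ M_1&=M_0+\ell T_0^2-\ell T_1^2/c_2\end{aligned}$$
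*are positive semidefinite.*

*Proof.* Put $x'=x+\lambda u/b$ and $S=M_0+\ell T_0^2$. By (3.7), the coefficient of $Y$ in $R$ is $bc_1|x'|^2$, and $T=T_0+\zeta T_1-PEx'$. Expanding $|T|^2$ gives
$$R-\frac{\ell|T|^2}P=\Big[S-\frac{\ell|T_0+\zeta T_1|^2}P\Big]+\Big[\chi|u|^2+2\psi\,\mathrm{Re}(\zeta\langle u,x'\rangle)+bc_1\Big(1-\frac\ell{\ell_\lambda}\Big)Y|x'|^2\Big].$$
The first bracket is nonnegative by Lemma 2.3, and the second by the choice of $\chi$. ∎

Let $b_0=(\sqrt5-1)/2$, so that $b^2<e$ exactly when $b<b_0$.

**Lemma 3.3.** *The pair $(\ell_\lambda,\kappa_\lambda)$ is certified in each of the following ranges:*

*(a) $b\le\frac12$ and $b^2\le\lambda<\min\{\frac12,\frac{3b}{1+2b}\}$;*

*(b) $\frac12<b<b_0$ and $b^2\le\lambda<e$.*

*Proof.* We apply Lemma 3.2 with $\ell=\ell_\lambda$.

*Case 1: range (a) with $\lambda\ge b$.* Here $\alpha:=1/Q\in(\frac13,1]$ and $\beta\in(0,1]$. Take $a=0$, $\gamma=1$ and $\delta=-b/\lambda$. The pairs $(\gamma_j,\rho_j)$ are $(1,0)$, $(\alpha,1-\alpha)$ and $(\beta,0)$, which are admissible with $\varsigma=1$. Moreover $r_0=\psi=0$, so $T_1=0$ and
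$$M_1\succeq M_0=\frac{1-\alpha}b(bx+\lambda u)^2+\frac{\lambda^2-b^2}b\Big(\frac1\beta-1\Big)u^2\succeq0 .$$

In the two remaining cases, $\varepsilon,\xi,m>0$. We take $a=\lambda m$ and write $\rho=a/e$. Both choices of $(\gamma,\delta)$ below give $r_0=bm\xi/\lambda$. Hence $\psi=0$ and
$$\ell m=\frac{\lambda\varepsilon}{be},\qquad \frac{\ell T_1^2}{c_2}=m\varepsilon\,\frac{(b\xi x-\lambda^2u)^2}{b^2(1-\lambda)c_1}.\tag{3.8}$$
The coefficient of $u^2$ in $M_0$ is
$$b-\ell+a+\kappa(e+a)=\frac{m\varepsilon}{be}\Big(\lambda^2+\frac{2\varepsilon\xi(b+\lambda)}B\Big)\ge\frac{m\varepsilon\lambda^2}{be}.\tag{3.9}$$

*Case 2: range (a) with $\lambda<b$.* Take $\gamma=1-\rho$ and $\delta=-E$. The coefficients of $x^2$ and $2xu$ in $M_0$ are $m\varepsilon$ and $m\varepsilon\lambda/e$. By (3.9) and $b\le e$, we get $M_0\succeq m\varepsilon X^2$, where $X=x+\lambda u/e$. Then (3.8) gives
$$\frac{M_1}{m\varepsilon}\succeq X^2+\frac\lambda{be}u^2-\frac{\big(b\xi X-\lambda(be+\lambda\theta)u/e\big)^2}{b^2(1-\lambda)c_1}.$$
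The right side is nonnegative by the Cauchy–Schwarz inequality, because
$$b^2(1-\lambda)c_1-b^2\xi^2-\frac{b\lambda}e(be+\lambda\theta)^2=\frac{b\lambda^2\theta^2\xi}{e}\ge0 .$$

For admissibility, take $\varsigma=1+1/b\ge3$. Writing $\lambda=bt$ with $0<t<1$, we have
$$\rho=\frac{bt(1-t)}{e(1-bt)}\le\frac{2bt(1-t)}{1-t/2}<\frac{3b}4,$$
since $16t^2-19t+6>0$. Also $\rho_2=m\varepsilon/e\le1$, and $\gamma\le\gamma_j\le\varsigma$ by (3.6). This proves (2.2). For $j=1$, condition (2.3) is equivalent to $\rho(\varsigma+2)<2$, which follows from $\rho<3b/4$. It then holds for $j=3$ because $\gamma_3\ge\gamma$. It holds for $j=2$ because $\gamma_2-\rho_2=\gamma+m(\gamma-e\rho)/Q\ge\gamma$.

*Case 3: range (b).* Take $\delta=a-1$ and
$$\gamma=1-b\rho=\frac{\xi+\lambda^2}{e(1-\lambda)}.$$
By (3.9),
$$\frac{M_0}{m\varepsilon}\succeq(\varepsilon+\xi-\ell m\varepsilon)x^2-\frac{2\lambda\xi}exu+\frac{\lambda^2}{be}u^2 .$$
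This is nonnegative because $\ell m\le1$ and $b\xi\le e$. Now $T_0=-m(\varepsilon x+u)$. Using (3.8) and writing $X=bx+u$, we obtain
$$\frac{b^2M_1}{m\varepsilon\lambda}\succeq\frac1e\Big(|\theta|+\frac{\xi\lambda}{\xi+\lambda^2}\Big)X^2+2\xi Xu+(|\theta|+\lambda)u^2 .$$
This is nonnegative because $\xi\le\frac14\le\lambda$ and $e\le\frac12$ imply $\lambda^2\ge e\xi(\xi+\lambda^2)$.

For admissibility, take $\varsigma=2$. We have $\rho_2=0$, $\gamma_j\ge\gamma$ and $\rho\le m\le1/(1+b)$. Thus (2.3) follows from
$$7\gamma-1-5\rho=6-(5+7b)\rho>0.$$
Condition (2.2) holds for $j=1,2$, since $\gamma+2\rho\le3$ and $\gamma_2\le3$. For $j=3$ it reads
$$\gamma\beta+(1-\gamma)\frac2b\le4 .$$
If $b\le\frac35$, both $\beta$ and $2/b$ are at most $4$. If $\frac35<b<b_0$, then $\beta\le4.24$, $2/b\le3.34$, and
$$1-\gamma=\frac{\lambda\varepsilon}{e(1-\lambda)}\ge\frac{0.36\cdot0.2}{0.4\cdot0.64}>0.28 .$$
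The left side is then at most $4.24-0.28\cdot0.9<4$. ∎

**Lemma 3.4.** *If $b\ge b_0$, the pair $(b,-be)$ is certified.*

*Proof.* Take $\ell=b$, and take $\lambda=b^2$ in (3.7). Then $\kappa=-be$, $m=E=1/(1+b)$, $Q=bm$, $\beta=(1+b)/e$ and $\ell_\lambda=b^2(1+b)\ge b$. Put $\nu=b^2+b-1\ge0$.

*Case 1: $b<5/7$.* Take $a=e/2$, $\gamma=1/2$ and $\delta=a-1$. Then $\rho_1=\rho_3=\frac12$, $\rho_2=0$ and $\frac12\le\gamma_j<3$. So any $\varsigma$ slightly below $2$ gives admissibility.

In Lemma 3.2 we have $r_0=-a\nu/b$ and $\psi=\chi=aem\nu$. Therefore
$$M_0=a(2b-1-ba)x^2+a(1-3be-em\nu)u^2 .$$
On $[b_0,5/7]$ we have $2b-1>\frac18\ge ba$, $3be\le0.71$ and $em\nu\le0.06$. Hence $M_0\succeq0$, and
$$\frac{2M_1}m\succeq\Big(\frac{2b^3}{1+b}-\nu^2-e^2\Big)x^2+2\,\frac{b^2e(2+b)}{1+b}\,xu+\Big(\frac{be(2+b)}{1+b}+0.23(1-b^2)\Big)u^2 .$$
We bound the three coefficients.

- The coefficient of $x^2$ exceeds $0.145$ at $b_0$. It is increasing, since $(2b^3/(1+b))'>1.2$, $(\nu^2)'<1.1$ and $e^2$ decreases.
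- The coefficient of $u^2$ is decreasing and exceeds $0.43$ at $5/7$.
- The coefficient of $2xu$ lies between $0$ and $\frac4{27}\cdot1.62=0.24$.

Since $0.145\cdot0.43>0.24^2$, we get $M_1\succeq0$.

*Case 2: $b\ge5/7$.* Take $a=e$, $\gamma=2$ and $\delta=\theta$. Then $\rho_j=1$ and $\gamma_j\ge2$, so the choice is admissible. We verify (3.4) directly. Put
$$\eta=\frac e{4b^2+e},\qquad X=x+bu,\qquad u'=u+\eta\zeta X,$$
$$d_1=\frac2b-\eta(3+2b),\qquad d_2=1-e\Big(2+\frac2b\Big)+\eta(1+2b).$$
With $|\theta|=1-2e$, we have
$$R=\frac{e^2}\eta|u'|^2+\big(|\theta|+e^2(2b-\eta)Y\big)|X|^2,$$
$$T=\big(e^2(3+2b)\zeta-e(1+2b)\big)u'-\big(|\theta|+e^2d_1Y-ed_2\zeta\big)X .$$
By the Cauchy–Schwarz inequality, $|T|^2\le(K_0+e^2K_1Y)R$, where
$$K_0=|\theta|+\eta(1+2b)^2,\qquad K_1=\eta(3+2b)^2+\frac{d_1^2}{2b-\eta}+\frac{d_2^2}{|\theta|}.$$
Since $P=1+2e^2(1+b)Y/b$, it suffices to show that $K_0\le1/b$ and $K_1\le2(1+b)/b^2$.

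Clearing denominators shows that $\frac{2e}{3b}\le\eta(1+2b)\le\frac eb$. Hence $K_0\le|\theta|+e(1+2b)/b=1/b$ and $1-4e\le d_2\le1-3e$. Since $e\le2/7$, it follows that $|d_2|\le1-3e$. Next,
$$\eta(3+2b)^2+\frac{d_1^2}{2b-\eta}=\frac2{b^3}+\frac{(3+2b-b^{-2})^2}{\eta^{-1}-(2b)^{-1}}\le\frac2{b^3}+4e,$$
because $0<3+2b-b^{-2}\le4b$ and $\eta^{-1}-(2b)^{-1}\ge4b^2/e$. As $\nu/b^3$ is increasing,
$$K_1-\frac2{b^3}\le4e+\frac{(1-3e)^2}{1-2e}=1+\frac{e^2}{1-2e}\le\frac{25}{21}<\frac{154}{125}\le\frac{2\nu}{b^3}.$$
This is the required bound on $K_1$. ∎

The last construction handles large primal steps.

**Lemma 3.5.** *Let $b\ge\frac12$ and $4e\ell<1$. Then $(\ell,K-be)$ is certified, where*
$$K=\max\Big\{\hat\ell-2b^2,\ \frac{\hat\ell e(1-2b^2)^2}{b(1+b)}\Big\}.$$

*Proof.* Take $a=b$, $\delta=0$ and $(c_1,c_2,c_3)=(e,b,1+b)$. Then $\gamma_j\ge1+\rho_j$ for all $j$, and $r_0=0$. With $X=\zeta x+(1+b\zeta)u$,
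$$R=be|X|^2+\omega|u|^2,\qquad T=2be\zeta X-\pi u,$$
where $\omega=2b^2+K(1+e(1+b)Y)$ and $\pi=1+e(1-2b^2)Y+b\theta\zeta$. Since
$$2e(1-2b^2)+b^2\theta^2-b=(2b-1)(b-1)(2b^2+3b+2)\le0,$$
we have
$$|\pi|^2\le(1+bY)\Big(1+\frac{e^2(1-2b^2)^2}bY\Big)\le\frac{P\omega}{\hat\ell}.$$
Therefore $\ell|T|^2\le\ell\big(4beY+|\pi|^2/\omega\big)R\le\big(4e\ell\,bY+(1-4e\ell)P\big)R\le PR$. ∎

### 3.3. Global convergence

In this subsection, $C$ denotes constants that depend only on $\theta,\ell,s$ and the certificate in (3.5). They do not depend on the functions or on the starting point. Put
$$\Sigma=\sum_{k\ge0}\big(\|d^k\|^2+\|v^k\|^2+\|y^{k+1}-y^k\|^2\big).$$

**Lemma 3.6.** *Under (3.1) and (3.5), $\Sigma\le C\|U^0\|^2$.*

*Proof. Step 1: square-summable trajectories.* Assume that $\sum_k\|U^k\|^2<\infty$. The proximal maps are nonexpansive and fix $0$, so $d^k,v^k,p^k,q^{k+1}$ and $U^{k+1}$ have norm at most $C\|U^k\|$.

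Extend $x^k,y^k,v^k$ by zero for $k<0$, and define $d^k,p^k,q^k$ on $\mathbb Z$ by the linear equations in (3.2). The inclusions in (3.2) then hold for all indices, except possibly for the pairs $(x^{-1}+d^{-1},p^{-1})$ and $(y^0,q^0)$. These two pairs have norm at most $C\|U^0\|$. Moreover, $h^*-\|\cdot\|^2/(8\ell)$ is convex [2, Theorem 18.15], and $x^k-v^k/(4\ell)$ is a subgradient of this function at $v^k$.

The Fourier series $\sum_kx^kz^{-k}$, and likewise those of the other sequences, satisfy the relations in Lemma 3.1. Let $W$ be given by Lemma 2.2. By Parseval's identity, the mean of $W\Psi$ over the circle is a sum of three expressions of the type in Lemma 2.1, with multipliers $WN_j$. Each becomes nonnegative if the two exceptional pairs are replaced by zero.

The coefficients of $WN_j$ decay geometrically, and $\|U^k\|\le\|U^0\|+C\sqrt{k\Sigma}$. Hence, for some $\varrho\in(0,1)$, this replacement changes the sum by at most
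$$C\|U^0\|\sum_{k\ge0}\varrho^k\|U^k\|\le C\|U^0\|\big(\|U^0\|+\sqrt\Sigma\big).$$
Since $\min W>0$, Lemma 3.1 gives
$$\sum_{k\ge0}\big(\|v^k\|^2+\|y^{k+1}-y^k\|^2\big)\le C\|U^0\|\big(\|U^0\|+\sqrt\Sigma\big).$$
Summing (3.3), with $V_k\to0$ and Young's inequality for $\langle v^k,d^k\rangle$, gives the same bound for $\sum_k\|d^k\|^2$. Since $\Sigma$ is finite, $\Sigma\le C\|U^0\|^2$.

*Step 2: continuation.* For $t\ge0$, let $\mathcal T_t$ be the iteration map obtained by adding $\frac t2\|\cdot\|^2$ to both $f$ and $g^*$. Let $J_t$ denote either of the resulting proximal maps. Then $\|J_tx\|\le\|x\|/(1+t)$ and $J_{t'}x=J_t(x-(t'-t)J_{t'}x)$. Hence the maps $\mathcal T_t$ are uniformly Lipschitz, fix $0$, and satisfy
$$\|\mathcal T_tU-\mathcal T_{t'}U\|\le C|t-t'|\,\|U\|,\qquad \|\mathcal T_tU-\mathcal T_\infty U\|\le\frac{C\|U\|}{1+t}.$$
Here $\mathcal T_\infty(x,y)=(-\theta x+A^Ty,0)$ is linear, with spectral radius $|\theta|<1$.

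Let $\mathcal I$ be the set of $t\in(0,\infty]$ such that $\sup_{U\ne0}\|\mathcal T_t^nU\|/\|U\|<1$ for some $n$. The estimates above show that $\mathcal I$ is open, and it contains $\infty$.

For finite $t\in\mathcal I$, all trajectories are square summable, so Step 1 applies. The left side of (3.3) is now at least $t(\|x^k+d^k\|^2+\|y^k\|^2)$. Summation gives
$$\sum_{k\ge0}\|\mathcal T_t^kU\|^2\le C_t\|U\|^2\quad\text{for all }U,\qquad C_t=C(1+1/t).$$
By Fatou's lemma, this bound also holds at every limit point $t\in(0,\infty)$ of $\mathcal I$. It implies $\|\mathcal T_t^nU\|^2\le C_t\|\mathcal T_t^kU\|^2$ for $k\le n$. Summing over $k$ gives $(n+1)\|\mathcal T_t^nU\|^2\le C_t^2\|U\|^2$, so $t\in\mathcal I$.

Thus $\mathcal I$ is also closed, and $\mathcal I=(0,\infty]$. The estimate of Step 1 therefore holds for all $t>0$ with the same constant. Letting $t\downarrow0$ and using Fatou's lemma completes the proof. ∎

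**Lemma 3.7.** *Under (3.1) and (3.5), $\sup_k\|U^k\|\le C\|U^0\|$.*

*Proof.* Let $k\ge1$. Lemma 3.6 and (3.3) give $V_k\le C\|U^0\|^2$ and $\|y^k-y^{k-1}\|\le C\|U^0\|$. From $\langle q^k,y^k\rangle\ge0$ we get $\langle x^k,u^k\rangle\ge-C\|U^0\|\|U^k\|$. Since $e<1$,
$$2V_k\ge\tfrac12\|w^k\|^2+\|y^{k-1}\|_G^2\ge\tfrac12\|x^k\|^2+\Big(1-\frac s2\Big)\|y^k\|^2-C\|U^0\|\big(\|U^0\|+\|U^k\|\big).$$
By (3.5) and $\kappa\ge-be$, we have $s<2$. The claim follows. ∎

**Theorem 3.8.** *The triple $(\theta,\tau L_h,s)$ is convergent in each of the following cases:*

*(i) $\tau L_h<\bar L(\theta)$ and $s<s_*$;*

*(ii) $\theta\le0$ and (1.7) holds.*

*Proof.* We first check (3.5). In case (i), suppose that $b<b_0$. On the relevant range of Lemma 3.3, $\ell_\lambda$ increases strictly from $\ell_{b^2}$ to the limit $\bar L(\theta)/4$. Hence $\lambda_*$ lies in that range, and $(\ell_\lambda,\kappa_\lambda)$ satisfies (3.5) for $\lambda$ slightly larger than $\lambda_*$. If $b\ge b_0$, then $\ell<b\le\ell_{b^2}$. So $\lambda_*=b^2$, and Lemma 3.4 gives (3.5). In case (ii), apply Lemma 3.5 with a value slightly larger than $\ell$.

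By Lemmas 3.6 and 3.7, the sequence $(U^k)$ is bounded and $U^{k+1}-U^k\to0$. A cluster point $U^\infty$ is therefore a fixed point of the continuous iteration map. By (3.2), it is a saddle point. Apply Lemma 3.7 with the origin at $U^\infty$ and the starting point $U^k$:
$$\sup_{j\ge k}\|U^j-U^\infty\|\le C\|U^k-U^\infty\| .$$
The right side tends to zero along a subsequence, so $U^k\to U^\infty$. ∎

### 3.4. Convergence rate

The ergodic estimate in [13] requires $\tau L_h<1-\theta$ and $\tau\sigma\|A\|^2<1$. As Dai and Yan [3] observed for other primal-dual methods, the remainders in the one-step gap inequality only need to be summable. Lemma 3.6 supplies this.

**Theorem 3.9.** *Under either condition of Theorem 3.8, let $\hat x_t=\frac1t\sum_{k=1}^t\tilde x^{k+1}$ and $\hat y_t=\frac1t\sum_{k=1}^ty^k$. For every nonempty bounded set $\mathcal B\subset\operatorname{dom}f\times\operatorname{dom}g^*$, there is a constant $C_{\mathcal B}$ such that*
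$$\sup_{(x,y)\in\mathcal B}\big[\Phi(\hat x_t,y)-\Phi(x,\hat y_t)\big]\le\frac{C_{\mathcal B}}t\qquad(t\ge1).$$
*Moreover, $\min_{k\le t}\|U^{k+1}-U^k\|=o(1/\sqrt t)$.*

*Proof.* Use the subgradient inequalities for $p^k$ and $q^k$, together with
$$h(\tilde x^{k+1})-h(x)\le\langle v^k,\tilde x^{k+1}-x\rangle+2\ell\|d^k\|^2 .$$
Put $V_k(x,y)=\|w^k-x-A^Ty\|^2/(4e)+\frac12\|y^{k-1}-y\|_G^2$. The computation behind (3.3) gives
$$\Phi(\tilde x^{k+1},y)-\Phi(x,y^k)\le V_k(x,y)-V_{k+1}(x,y)+(2\ell-b)\|d^k\|^2-\tfrac12\|y^k-y^{k-1}\|_G^2 .$$
The values $V_k(x,y)$ are bounded uniformly in $k$ and in $(x,y)\in\mathcal B$. The last two terms are absolutely summable by Lemma 3.6. Summation and Jensen's inequality prove the first claim. The second follows from $\sum_k\|U^{k+1}-U^k\|^2<\infty$. ∎

## 4. Counterexamples

We keep the normalization $\tau=\sigma=1$. Like the example of [3] for $\theta=0$, our examples consist of two subspace indicators and a quadratic. We identify $\mathbb C^2$ with $\mathbb R^4$.

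**Lemma 4.1.** *Let $\kappa=2e(1/s-1)$, $|z|=1$, $z\ne1$ and $\mu=(z-1)/(2e)$. Suppose that $x\ne0$, $u$ and $v$ in $\mathbb C^2$ satisfy, with $d=\mu(x+u)$,*
$$\langle d+u+v,x+d\rangle=0,\qquad \langle u,x+\kappa\bar\mu u\rangle=0,\qquad \langle v,x\rangle\in\mathbb R,\qquad \|v\|^2\le4\ell\langle v,x\rangle .$$
*Then $(\theta,4\ell,s)$ is not convergent.*

*Proof.* Let $A=\sqrt s\,I$, and let $f$ and $g^*$ be the indicators of $\mathbb C(x+d)$ and $\mathbb Cu$. Let $h=|\langle\cdot,v\rangle|^2/(2\langle v,x\rangle)$, or $h=0$ if $v=0$. Then $\nabla h$ is complex linear and $4\ell$-Lipschitz, $\nabla h(x)=v$, and the origin is a saddle point. The sequence $U^k=z^k(x,u/\sqrt s)$ satisfies (3.2), with $d^k=z^kd$ and $q^k=z^k\sqrt s\,(x+\kappa\bar\mu u)$. It does not converge. ∎

**Theorem 4.2.** *For every $\theta\in(-1,1)$, a convergent triple satisfies*
$$(1+\theta)\tau L_h<2,\qquad s<s_*,\qquad s(\tau L_h+8\theta)\le4(1+\theta).$$

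*Proof. First inequality.* Take $f=g=0$, $h(x)=2\ell x^2$ and $y^0=0$. Then $x^{k+1}=(1-8e\ell)x^k$, so $4e\ell<1$ is necessary.

*Second inequality.* It suffices to exclude $s=s_*$. Use the notation of Section 3.2 with $\lambda=\lambda_*$, and put $\alpha=1/Q$ and $z=-1$. For unit vectors $x,x^\circ\in\mathbb R^2$ with $\langle x,x^\circ\rangle=c$, set
$$\tilde x=\alpha x^\circ,\qquad u=-(bx+e\tilde x),\qquad v=2\ell_\lambda(x-x^\circ).$$
Then $x+d=\tilde x$ and $\|v\|^2=4\ell_\lambda\langle v,x\rangle$. For $p=-(d+u+v)=(1+b)x-b\tilde x-v$, we have $\langle p,\tilde x\rangle=\alpha F(c)$, where
$$F(c)=(1+b)c-b\alpha+2\ell_\lambda(1-c).$$
The endpoint values are
$$F(1)=\frac{\lambda-b^2}{e\lambda},\qquad F(-1)=-\frac{(1-2\lambda)(b^2+\lambda-2\lambda^2)}{e\lambda}.$$
Since $\lambda$ lies between $b^2$ and $\frac12$, we have $b^2+\lambda-2\lambda^2>0$ and $F(1)F(-1)\le0$. Choose $c\in[-1,1]$ with $F(c)=0$. If $\lambda=b^2$, take $c=1$, so that $v=0$. Otherwise $\ell_\lambda=\ell$. In both cases the conditions on $v$ in Lemma 4.1 hold, and $\langle p,\tilde x\rangle=0$.

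Finally, $-\langle v,\tilde x\rangle=(\lambda^2/b)\|\alpha x-\tilde x\|^2$ and $\alpha x-\tilde x=(bx+\lambda u)/(e\lambda)$. Therefore
$$0=e^2\langle p,\tilde x\rangle=-(1-b^2)\langle x,bx+u\rangle-b\|bx+u\|^2+\frac1b\|bx+\lambda u\|^2=-B\Big\langle u,\ x-\frac{\kappa_\lambda}eu\Big\rangle .$$
As $\mu=-1/e$, this is the remaining condition of Lemma 4.1.

*Third inequality.* By the second inequality, we may assume that $\kappa=2e(1/s-1)>-be$. Put $\ell_0=2b+\kappa>0$. The claim is equivalent to $\ell\le\ell_0$, so suppose that $\ell>\ell_0$. Let
$$t=(1+\kappa)^{-1/2},\qquad u=(0,t),\qquad x=(1,-\kappa\bar\mu t),\qquad H=|\mu|^2t^2\ell_0 .$$
Then $\langle u,x+\kappa\bar\mu u\rangle=0$. Since $\mu+\bar\mu=-2e|\mu|^2$, as $z\to1$ we have
$$\langle d+u,x+d\rangle=\mu(1-\kappa t^2)+\bar\mu t^2+|\mu|^2(1+t^2)+O(|\mu|^3)=H+O(|\mu|^3).$$
Define $v$ by the two equations
$$\langle v,x\rangle=H,\qquad (1+\bar\mu)H+\bar\mu\langle v,u\rangle=-\langle d+u,x+d\rangle .$$
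They imply $\langle d+u+v,x+d\rangle=0$ and $v=(0,-2\mu t\ell_0)+O(|\mu|^2)$. Hence $\|v\|^2/H\to4\ell_0<4\ell$, and Lemma 4.1 applies for $z$ close to $1$. ∎

The third inequality shows that $s<s_*$ cannot be sufficient for all parameters. For instance, at $\theta=-0.9$ and $\tau L_h=12$ we have $s_*>1$, yet convergence requires $s\le1/12$. Combining Theorems 3.8 and 4.2 gives the following statement.

**Corollary 4.3.**

1. *If $\tau L_h<\bar L(\theta)$, the triple $(\theta,\tau L_h,s)$ is convergent if and only if $s<s_*$.*
2. *If $0\le\theta\le\frac12$, it is convergent if and only if $(1+\theta)\tau L_h<2$ and $s<s_*$.*
3. *If $-1<\theta\le\frac12$, it is convergent for some $s>0$ if and only if $(1+\theta)\tau L_h<2$.*
4. *For fixed $\tau L_h>8$, the supremum of the convergent values of $s$ is $(1+o(1))\,\dfrac{4(1+\theta)}{\tau L_h-8}$ as $\theta\downarrow-1$.*

## 5. Conclusion

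We have determined the exact bound on $\tau\sigma\|A\|^2$ for SPDA at every pair $(\theta,\tau)$ covered by [13], and the whole convergence region for $0\le\theta\le1/2$. As $\theta$ approaches $-1$, arbitrarily large primal steps become admissible, and we have found the corresponding bound on the dual step asymptotically. Two questions remain open. The first is the exact threshold for $\bar L(\theta)\le\tau L_h<2/(1+\theta)$. The second is whether the last-iterate rate of [13] extends to the enlarged region, where we have proved only ergodic and best-iterate rates.
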